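# Polynomially Many Comparisons Minimize a Submodular Function to Within O(log² n) Times Its Largest Single-Element Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

We study submodular function minimization when the only available information is which of two sets has the larger value. Let $n$ be the size of the ground set, and let $\Delta$ be the largest amount by which the marginal value of a single element can vary. We prove that a randomized algorithm making $n^{O(1)}$ comparisons minimizes every real-valued submodular function to additive error $O(\Delta\log^2 n)$. No symmetry, integrality or bound on the range is assumed. The result extends to dueling oracles with an arbitrary unknown transfer function, with an additional error that vanishes as the number of duels grows. In contrast, algorithms that compare only sets differing in at most $n/4$ elements suffer error $\Omega(\Delta n)$ under noiseless comparisons. Our upper bounds count oracle calls and do not bound computation. They do not give exact minimization.

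## 1 Introduction

A function $f$ on the subsets of $[n]=\{1,\dots,n\}$ is *submodular* if $f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)$ for all $X,Y$. When values of $f$ can be queried, submodular function minimization (SFM) takes polynomial time (Grötschel et al., 1981). Human feedback, however, often comes as a preference between two options, with no number attached.

Anonymous (n.d.) modeled this situation by a *dueling oracle*. A query $(S,S')$ returns a random sign with mean $\rho(f(S)-f(S'))$, where $\rho$ is a *transfer function*. Their algorithms invert a known $\rho$ to recover differences of values. They leave the case of unknown $\rho$ open. They also note that their bound for the sigmoid diverges as its slope $b$ grows, although a larger slope makes each answer more reliable. Both limitations lead to one question: how much of SFM is possible with polynomially many queries when the oracle supplies only an order?

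Our main result, Theorem 1, is that the order determines the minimum up to the influence of polylogarithmically many elements. Define the *interaction* of $f$ by

$$\Delta=\max_{i\in[n]}\Big\{\big[f(\{i\})-f(\varnothing)\big]-\big[f([n])-f([n]\setminus\{i\})\big]\Big\}.\tag{1}$$

A standard preprocessing step achieves error $n\Delta$. We achieve $O(\Delta\log^2n)$ with $n^{O(1)}$ comparisons. Theorem 2 transfers this to noisy duels without any knowledge of $\rho$. Theorem 3 shows that distant comparisons are necessary: noiseless comparisons of nearby sets cannot improve on $n\Delta$ by more than a constant factor.

**Table 1:** Guarantees from comparisons and duels. Rows with $T$ duels assume $f\in[0,1]$.

| Reference | Function | Oracle | Calls | Error |
|---|---|---|---|---|
| Anonymous (n.d.) | submodular | known sigmoid, $b\ge1$ | $T$ | $e^{O(b)}n^{7/5}/T^{2/5}$ |
| Fox & Woodruff (2026) | symmetric submodular (nontrivial minimizer) | comparisons | $O(n^3)$ | $0$ |
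| Theorem 1 | submodular | comparisons | $n^{O(1)}$ | $O(\Delta\log^2n)$ |
| Theorem 2 | submodular | sigmoid, unknown $b$ | $T\ge n^{O(1)}$ | $O(\Delta\log^2n)+\frac{n^{O(1)}}{b}\sqrt{\frac{\log T}{T}}+\frac1T$ |
| Theorem 3 | submodular | local comparisons | any | $\Omega(\Delta n)$ |

The result has three limitations. The term $\Delta\log^2n$ does not decrease with further queries. The algorithm solves a very large finite game, so it is not computationally efficient. The exponent of the polynomial is a large absolute constant.

The proof has three steps. First, comparisons alone produce a *ruler*, a list of sets whose unknown values grow by small relative amounts. It then suffices to find a set whose value lies beyond either end of the ruler.

Second, we place a prior on the instance and let $A$ be its minimizer. The unknown map from ranks to values may be correlated with $A$, and this correlation biases the usual subgradient inequality. We cancel the bias by sorting the elements according to a randomly tilted posterior mean of $A$. An integration by parts shows that this works simultaneously for every assignment of ranks to sets. The ruler keeps the cost of the tilt polynomial.

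Third, new sets can keep falling between old ones, so no fixed list of ranks is adequate. An information argument on two time scales finds a round in which this effect is negligible.

### 1.1 Related work

**Submodular minimization with noisy feedback.** Hazan & Kale (2012), Ito (2019) and Anonymous (n.d.) estimate subgradients of the Lovász extension and run gradient descent. Their estimators need a numerical scale, which comparisons do not provide.

**Optimization with comparisons.** Cohen-Addad et al. (2026), building on Kane et al. (2017), optimize linear objectives over arbitrary set families with polynomially many comparisons and unrestricted computation. This covers graph cuts, but a general submodular function has exponentially many parameters. Fox & Woodruff (2026) solve the symmetric case exactly in polynomial time, using an ordering of Iwata & Konno (2026). Comparisons have also been studied for learning submodular functions (Balcan et al., 2016), for maximizing them (arXiv:2612.48037), and for convex optimization (Saha et al., 2021). We know of no published polynomial comparison bound for general SFM at the accuracy obtained here.

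**Techniques.** Passing to a prior and charging progress to information about the optimizer follows Russo & Van Roy (2016) and Bubeck et al. (2015). Selecting a step with small conditional information is familiar from correlation rounding (Raghavendra & Tan, 2012). Laplace variables on dyadic intervals come from private prefix sums (Dwork et al., 2010; Chan et al., 2011). Our preprocessing is the usual reduction of the lattice of minimizers; see Iyer et al. (2013).

## 2 Preliminaries

Logarithms are natural, and $n\ge2$.

### 2.1 Submodular functions

The *marginal* of $i$ at $S\not\ni i$ is $f(S\cup\{i\})-f(S)$. Submodularity means that it is nonincreasing in $S$. Hence any two marginals of the same element differ by at most $\Delta$. The quantity $\Delta$ is at most twice the largest absolute marginal, and adding a modular function does not change it.

**Proposition 1.** *Let $h\ge0$ be submodular, and let $|Z\triangle S|=p\ge1$. Then some $i\in Z\triangle S$ satisfies $h(Z\triangle\{i\})\ge(1-2/p)\,h(Z)$.*

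### 2.2 Lovász extension

For a permutation $\pi$ of $[n]$, let $B_i=\{\pi(1),\dots,\pi(i)\}$ and $B_0=\varnothing$. For any set function $\varphi$ and any $A\subseteq[n]$, put

$$\Lambda_\pi(\varphi;A)=\varphi(\varnothing)+\sum_{i:\,\pi(i)\in A}\big[\varphi(B_i)-\varphi(B_{i-1})\big]=\sum_{i=0}^n\big[\mathbf 1_A(\pi(i))-\mathbf 1_A(\pi(i+1))\big]\varphi(B_i),$$

with the conventions $\mathbf 1_A(\pi(0))=1$ and $\mathbf 1_A(\pi(n+1))=0$. This is an affine piece of the Lovász extension, evaluated at $A$. It is linear in $\varphi$, and $\Lambda_\pi(1;A)=1$. Adding the elements of $A$ in the order $\pi$ gives the inequality of Edmonds (1970): for submodular $h$,

$$\Lambda_\pi(h;A)\le h(A).\tag{2}$$

### 2.3 Mutual information

We use the chain rule and the following form of Pinsker's inequality (Cover & Thomas, 2006). For random variables with finite ranges,

$$\mathbb E\,d_{\rm TV}\big(\mathrm{Law}(Y\mid X,Z),\,\mathrm{Law}(Y\mid Z)\big)\le\sqrt{I(X;Y\mid Z)}.\tag{3}$$

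## 3 Problem statement

The algorithm outputs a set $\hat S$, and its error is $f(\hat S)-\min f$. We consider two oracles.

An *$\eta$-comparator* is a function $\mathrm{cmp}(S,S')\in\{\pm1\}$, fixed before the algorithm runs, such that

$$\mathrm{cmp}(S,S')\,\big(f(S)-f(S')\big)\ge-\eta .$$

This is a nonadaptive version of the imprecise comparisons of Ajtai et al. (2016). Exact comparisons are the case $\eta=0$. Ties may be answered arbitrarily, and the answers need not be transitive.

A *dueling oracle* returns independent signs whose law depends only on the queried pair. It is *$(\eta,\gamma)$-reliable* if each answer is correct with probability at least $(1+\gamma)/2$ whenever $|f(S)-f(S')|>\eta$. Every odd increasing transfer function gives an $(\eta,\rho(\eta))$-reliable oracle.

The algorithms are not given $\Delta$, $\eta$, $\gamma$ or $\rho$.

**Example 1** (complementary items). Suppose a user's utility for a bundle is a modular function plus supermodular terms on unknown groups of items. Each term takes values in $[0,1]$, and each item belongs to at most $d$ groups. The negative utility has $\Delta\le2d$, whatever the modular weights and group sizes are. Our error is then $O(d\log^2n)$.

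## 4 Noiseless comparisons

Scanning $k$ sets and keeping an incumbent finds one whose value is within $(k-1)\eta$ of the largest. We call it the *highest* of these sets, and define the *lowest* in the same way. Throughout this section, $h$ is a submodular function with minimum $0$. Proofs are in Appendix A.

### 4.1 Rulers

Let $m=n+2$, and let $r$ be an integer with $25\le r\le n$. We will choose $r=O(\log^2n)$.

**Definition 1.** Sets $R_1,\dots,R_{m-1}$ form a *ruler* with *marks* $0<a_0\le a_1\le\dots\le a_m$ if $|h(R_j)-a_j|\le n\eta$ for $1\le j<m$, and

$$a_j-a_{j-1}\le\frac{5a_{j-1}}{j+r}\qquad(1\le j\le m).\tag{4}$$

A set $S$ *escapes* if $h(S)\notin[a_0,a_m]$.

The algorithm knows the sets $R_j$ but not the marks.

The procedure $\mathrm{Ruler}(S^-,S^+)$ walks from $S^+$ to $S^-$ while staying as high as it can. Put $Z_p=S^+$ for $|S^-\triangle S^+|\le p\le n$. For $p=|S^-\triangle S^+|,\dots,1$, let $Z_{p-1}$ be the highest of the sets $Z_p\triangle\{i\}$ with $i\in Z_p\triangle S^-$. Thus $Z_0=S^-$. Finally, let $R_{p+1}$ be the highest of $Z_0,\dots,Z_p$, for $0\le p\le n$.

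**Proposition 2.** *Suppose $h(S^-)>n^2\eta$ and all marginals of $h$ have absolute value at most $h(S^-)/r$. Then $\mathrm{Ruler}(S^-,S^+)$ is a ruler with marks satisfying*

$$a_0=\frac{h(S^-)}{1+1/n},\qquad a_m\ge(1+1/n)\,h(S^+).$$

### 4.2 Escaping from a ruler

Let $A$ be a random set, and let $\pi$ sort the probabilities $\Pr(i\in A)$ in decreasing order. Then $\mathbb E\,\Lambda_\pi(\varphi;A)\ge0$ for every fixed $\varphi\ge0$. The next proposition extends this observation to functions that depend on $A$.

**Proposition 3.** *Let $A$ be a random subset of $[n]$, and attach a vector $u_A\in[-\frac14,\frac14]^d$ to each value of $A$. Independently of $A$, let $\lambda\in\mathbb R^d$ have density $2^{-d}e^{-\|\lambda\|_1}$. Let $\pi(\lambda)$ sort the numbers*

$$X_i(\lambda)=\mathbb E_A\big[e^{\langle\lambda,u_A\rangle}\mathbf 1_A(i)\big]$$

*in decreasing order, breaking ties by index. Suppose that $\varphi_A(S)=\mu(S)+\langle\beta(S),u_A\rangle$, where $\|\beta(S)\|_1\le\mu(S)$ for every $S$. Then*

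$$\mathbb E_{\lambda,A}\big[e^{\langle\lambda,u_A\rangle}\Lambda_{\pi(\lambda)}(\varphi_A;A)\big]\ge0 .$$

The permutation does not depend on $\mu$ or $\beta$. To apply the proposition, we encode the values compatible with a ruler by short vectors $u$.

**Proposition 4.** *There is an absolute constant $c$ such that the following holds for every positive integer $J$ with*

$$\max\{1024,\ 96J,\ J^3/\log n\}\le r\le n .$$

*The sequences $1=a_0\le\dots\le a_m$ satisfying (4) can be divided into at most $n^c$ types with the property below.*

*Fix a type and indices $0=i_0<\dots<i_m=L<2^J$. There are numbers $\mu_i$ and vectors $\beta_i$ with $\|\beta_i\|_1\le\mu_i$, for $0\le i\le L$, such that every nondecreasing $y=(y_0,\dots,y_L)$ whose subsequence $(y_{i_j})_j$ has that type can be written as*

$$y_i=\tfrac12+\mu_i+\langle\beta_i,u(y)\rangle,\qquad\|u(y)\|_\infty\le\tfrac14,\qquad\|u(y)\|_2^2\le c\log n .$$

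These two propositions give the main subroutine.

**Proposition 5.** *There are an absolute constant $n_0$ and integers $r=O(\log^2n)$ and $N=n^{O(1)}$ such that, for $n\ge n_0$, we have $25\le r\le n$ and the following holds. For every list $R=(R_1,\dots,R_{m-1})$, there is a randomized procedure $\mathrm{Escape}(R)$ that makes at most $N^2$ comparisons and returns at most $N$ sets. For every $h$, every $\eta$-comparator for $h$, and all marks that make $R$ a ruler with $\eta\le a_0/N^2$, some returned set escapes with probability at least $1/N$.*

### 4.3 Algorithm

**Algorithm 1** Submodular minimization from comparisons

1. Set $P=\varnothing$ and $Q=[n]$.
2. While some $i\in Q\setminus P$ has $\mathrm{cmp}(P\cup\{i\},P)=-1$ or $\mathrm{cmp}(Q\setminus\{i\},Q)=-1$: add $i$ to $P$ in the first case, and otherwise delete it from $Q$.
3. In all later comparisons, let a set $S$ stand for $P\cup(S\cap Q)$. Set $S^-=S^+=\varnothing$.
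4. If $n\ge n_0$, repeat the following for $D=\lceil4n\log n\rceil+1$ phases:
   - Compute $R=\mathrm{Ruler}(S^-,S^+)$.
   - Run $\mathrm{Escape}(R)$ independently $2nN$ times.
   - Replace $S^-$ by the lowest of $S^-$ and the returned sets.
   - Replace $S^+$ by the highest of $S^+$ and the returned sets.
5. Return $\hat S=P\cup(S^-\cap Q)$.

### 4.4 Upper bound

**Theorem 1.** *There is an absolute constant $C$ such that Algorithm 1 makes at most $n^C$ comparisons. For every submodular $f:2^{[n]}\to\mathbb R$ and every $\eta$-comparator, its output satisfies*

$$f(\hat S)-\min f\le C\Delta\log^2n+n^C\eta$$

*with probability at least $1-2^{-n}$, and also in expectation. No bound on computation is claimed.*

## 5 Unknown transfer functions

Given $T\ge n^C$ duels, run Algorithm 1. Answer each new comparison by a majority vote of $\lfloor T/n^C\rfloor$ duels, and store the answer for reuse.

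**Theorem 2.** *Let $f:2^{[n]}\to[0,1]$ be submodular. For every pair $(\eta,\gamma)$ for which the dueling oracle is reliable, this algorithm satisfies*

$$\mathbb E[f(\hat S)]-\min f\le C\Delta\log^2n+n^C\eta+n^C\exp\Big(-\frac{T\gamma^2}{4n^C}\Big).$$

*In particular, let $\rho(x)=2/(1+e^{-bx})-1$ with any $b>0$. Once $T$ exceeds a fixed polynomial in $n$, the expected error is at most*

$$C\Delta\log^2n+\frac{n^{O(1)}}{b}\sqrt{\frac{\log T}{T}}+\frac1T .$$

This bound improves as $b$ grows. For fixed $b$ and $T\to\infty$, the bound of Anonymous (n.d.) is stronger, since it has no term in $\Delta$.

## 6 Lower bound

Anonymous (n.d.) consider algorithms whose queried sets differ in $O(1)$ elements. With noiseless comparisons, even a much weaker restriction prevents the accuracy of Theorem 1.

**Theorem 3.** *Let $n$ be divisible by $4$, and let an algorithm compare only pairs with $|S\triangle S'|\le n/4$. However many comparisons it makes, there are a submodular function with $\Delta>0$ and a $0$-comparator on which its expected error is at least $n\Delta/24$.*

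## 7 Conclusion and Open Questions

Polynomially many comparisons minimize every submodular function to within $O(\Delta\log^2n)$, and this guarantee survives noise with an unknown transfer function. We have not decided whether polynomially many comparisons suffice for exact minimization. Our argument needs adjacent marks to be close relative to their distance from the optimum, and this fails near the optimum. It also remains open whether the error in Theorem 1 can be achieved in polynomial time, or deterministically.

## References

M. Ajtai, V. Feldman, A. Hassidim, and J. Nelson. Sorting and selection with imprecise comparisons. *ACM Transactions on Algorithms*, 2016.

Anonymous. Submodular function minimization with dueling oracle. Manuscript under review, n.d.

M.-F. Balcan, E. Vitercik, and C. White. Learning combinatorial functions from pairwise comparisons. *COLT*, 2016.

S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.

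T.-H. H. Chan, E. Shi, and D. Song. Private and continual release of statistics. *ACM Transactions on Information and System Security*, 2011.

V. Cohen-Addad, T. d'Orsi, A. Gupta, G. Guruganesh, E. Lee, R. Paes Leme, D. Panigrahi, M. R. Pittu, J. Schneider, and D. P. Woodruff. Combinatorial optimization using comparison oracles. *STOC*, 2026. arXiv:2511.15142.

T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum. Differential privacy under continual observation. *STOC*, 2010.

J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

J. Fox and D. P. Woodruff. Symmetric submodular minimization from comparisons. arXiv:2610.10518, 2026.

M. Grötschel, L. Lovász, and A. Schrijver. The ellipsoid method and its consequences in combinatorial optimization. *Combinatorica*, 1981.

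E. Hazan and S. Kale. Online submodular minimization. *JMLR*, 2012.

S. Ito. Submodular function minimization with noisy evaluation oracle. *NeurIPS*, 2019.

S. Iwata and H. Konno. A unified approach to minimizing symmetric submodular functions. arXiv:2605.01473, 2026.

R. Iyer, S. Jegelka, and J. Bilmes. Fast semidifferential-based submodular function optimization. *ICML*, 2013.

D. M. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. *FOCS*, 2017.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

A. Saha, T. Koren, and Y. Mansour. Dueling convex optimization. *ICML*, 2021.

Submodular maximization with comparison oracle: Continuous greedy without values. arXiv:2612.48037.

## Appendix

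## A Omitted proofs

### A.1 Proof of Proposition 1

Since marginals are nonincreasing,

$$\sum_{i\in Z\setminus S}\big[h(Z)-h(Z\setminus\{i\})\big]\le h(Z)-h(Z\cap S),$$

$$\sum_{i\in S\setminus Z}\big[h(Z)-h(Z\cup\{i\})\big]\le h(Z)-h(Z\cup S).$$

As $h\ge0$, the $p$ terms on the left add up to at most $2h(Z)$. One of them is therefore at most $2h(Z)/p$. □

### A.2 Proof of Proposition 2

Put $a_{p+1}=\max_{q\le p}h(Z_q)$ for $0\le p\le n$, together with $a_0=a_1/(1+1/n)$ and $a_m=(1+1/n)a_{m-1}$. The claims about $a_0$, $a_m$ and $|h(R_j)-a_j|$ are immediate. Inequality (4) holds for $j=1$ and $j=m$, because $m+r\le5n$.

Now let $j=p+1$ with $1\le p\le n$. We have $a_j-a_{j-1}\le\max\{0,h(Z_p)-h(Z_{p-1})\}$. The bound on marginals shows that this is at most $a_j/r$. Proposition 1 shows that it is at most $2a_j/p+n\eta\le3a_j/p$. Hence it is at most $4a_j/(p+r)$. Rearranging and using $r\ge25$,

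$$a_j-a_{j-1}\le\frac{4a_{j-1}}{j+r-5}\le\frac{5a_{j-1}}{j+r}.\qquad\square$$

### A.3 Proof of Proposition 3

Put $X_0(\lambda)=\mathbb E_Ae^{\langle\lambda,u_A\rangle}$ and $X_{n+1}=0$. For $S\subseteq[n]$, define

$$F_S(\lambda)=\max\Big\{0,\ \min_{i\in S\cup\{0\}}X_i(\lambda)-\max_{i\in[n+1]\setminus S}X_i(\lambda)\Big\}.$$

This function is nonnegative and locally Lipschitz. Let $\sigma^\pi_S(A)$ be the coefficient of $\varphi(S)$ in $\Lambda_\pi(\varphi;A)$, which is zero unless $S$ is a prefix of $\pi$. Since $\pi(\lambda)$ sorts the $X_i$,

$$F_S(\lambda)=\mathbb E_A\big[e^{\langle\lambda,u_A\rangle}\sigma_S^{\pi(\lambda)}(A)\big].$$

Each difference $X_i-X_j$ is real analytic. It vanishes either identically or only on a closed null set. So $\pi(\lambda)$ is locally constant outside a closed null set, and there

$$\nabla F_S(\lambda)=\mathbb E_A\big[u_A\,e^{\langle\lambda,u_A\rangle}\sigma_S^{\pi(\lambda)}(A)\big].$$

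Both $F_S$ and its partial derivatives are bounded in absolute value by $e^{\|\lambda\|_1/4}$. Integration by parts in each coordinate therefore gives $\mathbb E\,\nabla F_S=\mathbb E[F_S\operatorname{sign}\lambda]$, where the sign is taken coordinatewise. The expectation in the proposition equals

$$\sum_S\mathbb E\big[\mu(S)F_S+\langle\beta(S),\nabla F_S\rangle\big]=\sum_S\mathbb E\Big[F_S\,\big(\mu(S)+\langle\beta(S),\operatorname{sign}\lambda\rangle\big)\Big].$$

Every term on the right is nonnegative. □

### A.4 Proof of Proposition 4

**Blocks and types.** Let $\kappa=1024$. Call the step from mark $j-1$ to mark $j$ *gap $j$*. Divide the gaps into consecutive blocks. The block starting at mark $p$ consists of the next $\ell$ gaps, where $\ell$ is the largest power of two not exceeding $(p+r)/\kappa$. The last block is cut off at $m$. Each full block multiplies $p+r$ by at least $1+1/(2\kappa)$, so there are $O(\log n)$ blocks.

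By (4), the marks grow by a factor of at most $e^{5/\kappa}$ across a block. The *type* of $a$ is the list of integers $\lfloor\kappa\log a_p\rfloor$ over all block starts $p$. The first is $0$, and consecutive ones differ by a number in $\{0,\dots,5\}$. Hence there are $n^{O(1)}$ types.

Fix a type. For the block starting at $p$, let $z=\exp(\lfloor\kappa\log a_p\rfloor/\kappa)\ge1$, which depends only on the type. For every gap $j$ in this block,

$$0\le a_p-z\le\frac{2z}{\kappa},\qquad a_j-a_{j-1}\le\frac{6z}{p+r}\le\frac{6z}{\kappa\ell}.\tag{5}$$

**The encoding.** Write $a_j=y_{i_j}$. Each block contributes three kinds of coordinates to $u(y)$. Each coordinate is a nonnegative quantity divided by a weight.

1. The quantity $a_p-z$, with weight $z/8$.
2. For $1\le k\le\log_2\ell$, split the block into consecutive runs of $\ell/2^k$ gaps. Take the increase of $a$ over each run, with weight $2^{-k/4}z/48$.
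3. For every gap $j$ of the block and $0\le k<J$, split the steps from $i_{j-1}$ to $i_j$ into consecutive runs of $2^k$ steps. Take the increase of $y$ over each run, with weight $z/(4J)$.

Final runs may be shorter. For an index $i$, choose a gap $j$ with $i_{j-1}\le i\le i_j$. With $p$ and $z$ taken from its block,

$$y_i=z+(a_p-z)+(a_{j-1}-a_p)+(y_i-y_{i_{j-1}}).$$

By binary expansion, the third term is a sum of quantities of kind 2, at most one for each $k$. The fourth term is likewise a sum of quantities of kind 3. Let $\beta_i$ carry the weights of the coordinates used, including the one of kind 1, and put $\mu_i=z-\frac12$. Neither depends on $y$. Since $\sum_{k\ge1}2^{-k/4}<6$,

$$\|\beta_i\|_1\le\frac z8+\frac z8+\frac z4\le\mu_i .$$

**Norms.** By (5), a coordinate of kind 1 is at most $16/\kappa$. For each $k$, a block has at most $2^k$ coordinates of kind 2, each at most $288\cdot2^{-3k/4}/\kappa$. All of these are below $\frac14$, and their squares add up to $O(1)$ per block.

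For a fixed gap $j$ and fixed $k$, the coordinates of kind 3 add up to at most $24J/(p+r)$. This is at most $\frac14$, and it is also at most $48J/(j+r)$. The squares of all coordinates of kind 3 therefore add up to at most

$$J\sum_{j\ge1}\frac{(48J)^2}{(j+r)^2}\le\frac{48^2J^3}{r}=O(\log n).\qquad\square$$

### A.5 Proof of Proposition 5

**Step 1: Parameters.** With $c$ from Proposition 4, set

$$W=n^5,\qquad G=(n+1)W,\qquad K=Gn^{6c},\qquad\varepsilon=\frac1{24KG},\qquad M=\lceil n/\varepsilon^2\rceil .$$

Let $J$ be the least integer with $2^J>M^2+m$, and let $r=\lceil J^3/\log n\rceil$. Then $J=\Theta(\log n)$ and $r=\Theta(\log^2n)$. Choose $n_0$ so that, for $n\ge n_0$, the hypothesis of Proposition 4 holds and $J\le n$. Choose an integer $N=n^{O(1)}$ with

$$N\ge\max\{M^2+m,\ 1/\varepsilon,\ 8KG(n+2)n^c\}.$$

An *instance* consists of $h$, $\eta$, a comparator and marks satisfying the hypotheses, together with a minimizer $A$ of $h$. Rescale each instance so that $a_0=1$. By (4), $a_m\le((m+r)/r)^5\le W$.

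**Step 2: The list and its labels.** The procedure maintains a list. Initially it consists of a bottom sentinel, the sets $R_1,\dots,R_{m-1}$, and a top sentinel. In each of $M^2$ rounds, the procedure chooses a set $S$ and scans the list upward. It inserts $S$ just before the first non-sentinel entry $Z$ with $\mathrm{cmp}(S,Z)=-1$, or just before the top sentinel if there is none. Repeated sets are allowed. At the end it returns all inserted sets. It makes at most $N^2$ comparisons.

For the analysis, label the initial entries $a_0,\dots,a_m$. An inserted set $S$ receives the number closest to $h(S)$ in the closed interval between the labels of its two neighbors. Labels never change, lie in $[1,W]$, and are nondecreasing along the list.

Suppose every set in the list has a label within $\xi$ of its $h$-value, and $S$ does not escape. The comparisons with its two neighbors show that the label of $S$ is within $\xi+\eta$ of $h(S)$. Consequently, as long as no inserted set escapes, all label errors are at most

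$$(n+M^2)\eta\le1/N\le\varepsilon.\tag{6}$$

**Step 3: Passing to a prior.** There are finitely many deterministic rules for choosing the sets. Whether a rule finds an escaping set depends only on the comparator and the family of escaping sets, for which there are also finitely many possibilities. By the minimax theorem for finite games, it suffices to achieve success probability $1/N$ against every finitely supported prior on instances. The procedure $\mathrm{Escape}(R)$ is then an optimal mixed strategy of this game.

Fix a prior and condition it on the most probable type of the marks. This costs a factor of at most $n^c$. It remains to give a strategy whose success probability $q$ under the conditioned prior satisfies

$$q\ge\frac1{8KG(n+2)}.\tag{7}$$

**Step 4: The strategy.** Divide the rounds into $M$ epochs of $M$ rounds each. Let $\mathcal H_s$ record the sets chosen and the answers received before round $s$. Let $y=(y_0,\dots,y_L)$ be the labels of the list as it stood at the *start of the current epoch*. The history determines $L<2^J$ and the positions of the initial entries, so Proposition 4 defines $u(y)$. Put

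$$v_i(A)=\mathbb E[y_i\mid A,\mathcal H_s],\qquad u_A=\mathbb E[u(y)\mid A,\mathcal H_s].$$

By linearity and convexity,

$$v_i(A)=\tfrac12+\mu_i+\langle\beta_i,u_A\rangle,\qquad\|u_A\|_\infty\le\tfrac14,\qquad\|u_A\|_2^2\le c\log n.\tag{8}$$

In round $s$, draw $\lambda$ and form $\pi(\lambda)$ as in Proposition 3, using the law of $A$ given $\mathcal H_s$. Insert a uniformly random one of its prefixes $B_0,\dots,B_n$, and call it $S_s$. Given $\mathcal H_s$, these choices are independent of the instance.

**Step 5: A round with little information.** For the analysis, draw $t$ uniformly from $[1,1+W]$, independently of everything else. For epoch $e$, let $\tau_e=\max\{i:y_i\le t\}$. Let $\mathcal G_e$ consist of $\tau_e$ and the history at the start of that epoch. Define $\mathcal G_{M+1}$ in the same way from the final list.

The variable $\mathcal G_{e+1}$ determines which entries present at the end of epoch $e$ have labels at most $t$. In particular, it determines $\mathcal G_e$. The chain rule gives $\sum_eI(A;\mathcal G_{e+1}\mid\mathcal G_e)\le n$. Hence some epoch $e$ satisfies

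$$I(A;\mathcal G_{e+1}\mid\mathcal G_e)\le\varepsilon^2 .$$

Fix this epoch and write $\tau=\tau_e$. It takes at most $2^J\le2^n$ values. A second use of the chain rule gives a round $s$ of the epoch with $I(\tau;\mathcal H_{s+1}\mid\mathcal H_s)\le\varepsilon^2$. Fix this round and write $\mathcal H=\mathcal H_s$.

For every set $S$, consider what would happen if $S$ were inserted in round $s$. Let $g(S)$ be its label, and let $Y(S)=\mathbf 1[g(S)>t]$. Let $\mathrm{pos}(S)\in\{0,\dots,L-1\}$ be the index of the last entry preceding it among those present at the start of the epoch. Since $y_{\mathrm{pos}(S)}\le g(S)\le y_{\mathrm{pos}(S)+1}$,

$$\mathbf 1[\mathrm{pos}(S)>\tau]\le Y(S)\le\mathbf 1[\mathrm{pos}(S)\ge\tau].\tag{9}$$

The tuple $(\tau,\mathcal H,S_s)$ determines $\mathcal G_e$, and $\mathcal G_{e+1}$ determines both this tuple and $Y(S_s)$. Also, $\mathcal H_{s+1}$ determines $S_s$ and $\mathrm{pos}(S_s)$. Therefore

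$$I\big(A;Y(S_s)\mid\tau,\mathcal H,S_s\big)\le\varepsilon^2,\qquad I\big(\tau;\mathrm{pos}(S_s)\mid\mathcal H,S_s\big)\le\varepsilon^2.\tag{10}$$

**Step 6: New labels are close to averages of old ones.** Condition on $\mathcal H$. Let $\alpha_i(S)$ be the point of the interval

$$\big[\Pr(\mathrm{pos}(S)>i),\ \Pr(\mathrm{pos}(S)\ge i)\big]$$

closest to $\Pr(Y(S)=1\mid\tau=i)$. If $\tau=i$ has probability zero, take any point of the interval. Then $1\ge\alpha_0(S)\ge\dots\ge\alpha_L(S)=0$. By (9),

$$\big|\alpha_i(S)-\Pr(Y(S)=1\mid\tau=i)\big|\le d_{\rm TV}\big(\mathrm{Law}(\mathrm{pos}(S)\mid\tau=i),\,\mathrm{Law}(\mathrm{pos}(S))\big).\tag{11}$$

Define

$$\psi_A(S)=\mathbb E[g(S)\mid A]=1+W\,\mathbb E[Y(S)\mid A],\qquad\varphi_A(S)=1+W\,\mathbb E[\alpha_\tau(S)\mid A].$$

We have $\Pr(\tau=i\mid A)=(v_{i+1}(A)-v_i(A))/W$ for $i<L$, and $v_0(A)=1$. Summation by parts, with $\alpha_{-1}=1$, gives

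$$\varphi_A(S)=\sum_{i=0}^L\big(\alpha_{i-1}(S)-\alpha_i(S)\big)\,v_i(A).\tag{12}$$

This is a convex combination whose coefficients do not depend on $A$.

To compare $\psi_A$ with $\varphi_A$, first replace $\Pr(Y(S)=1\mid A,\tau)$ by $\Pr(Y(S)=1\mid\tau)$, and then replace that by $\alpha_\tau(S)$. Now set $S=S_s$, which is independent of the instance and of $t$ given $\mathcal H$, and average over everything, including $\mathcal H$. By (3), (10) and (11), each replacement has mean absolute error at most $\varepsilon$. Thus

$$\mathbb E\,\big|\psi_A(S_s)-\varphi_A(S_s)\big|\le2W\varepsilon.\tag{13}$$

**Step 7: Two bounds on one expectation.** Write $\Lambda=\Lambda_{\pi(\lambda)}$, $\omega=e^{\langle\lambda,u_A\rangle}$ and $\bar\omega=\min\{\omega,K\}$. By (8) and (12), Proposition 3 applies to $\varphi_A-\frac12$ for every value of $\mathcal H$. Jensen's inequality gives $\mathbb E\,\omega\ge1$, so

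$$\mathbb E[\omega\,\Lambda(\varphi_A;A)]\ge\tfrac12 .$$

By (8),

$$\mathbb E_\lambda\,\omega^2=\prod_k(1-4u_{A,k}^2)^{-1}\le e^{6\|u_A\|_2^2}\le n^{6c}.$$

Moreover, $|\Lambda(\varphi_A;A)|\le G$ and $\omega-\bar\omega\le\omega^2/(4K)$. Replacing $\omega$ by $\bar\omega$ therefore loses at most $\frac14$.

Since $S_s$ is a uniform prefix, (13) shows that replacing $\varphi_A$ by $\psi_A$ loses at most $2KG\varepsilon$. Finally, $\lambda$ is independent of the instance given $\mathcal H$, so replacing $\psi_A$ by $g$ leaves the expectation unchanged. We obtain

$$\mathbb E[\bar\omega\,\Lambda(g;A)]\ge\tfrac14-2KG\varepsilon.\tag{14}$$

For the opposite bound, call round $s$ *exceptional* if an earlier inserted set escaped or one of $B_0,\dots,B_n$ escapes. The first event has probability at most $q$. The second has probability at most $(n+1)q$, again because $S_s$ is a uniform prefix. If the round is not exceptional, then (6) and (2) give

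$$\Lambda(g;A)\le\Lambda(h;A)+(n+1)\varepsilon\le h(A)+G\varepsilon=G\varepsilon .$$

In every case $\Lambda(g;A)\le G$. Hence

$$\mathbb E[\bar\omega\,\Lambda(g;A)]\le KG\varepsilon+KG(n+2)q.\tag{15}$$

Since $3KG\varepsilon=\frac18$, inequalities (14) and (15) give (7). □

### A.6 Proof of Theorem 1

**Preprocessing.** If line 2 adds $i$ to $P$, then all marginals of $i$ at supersets of $P$ are at most $\eta$. If it deletes $i$ from $Q$, then all marginals of $i$ at subsets of $Q$ are at least $-\eta$. Each step thus raises $\min\{f(S):P\subseteq S\subseteq Q\}$ by at most $\eta$, and the total loss is at most $n\eta$.

When line 2 ends, every $i\in Q\setminus P$ has a marginal that is at least $-\eta$ and a marginal that is at most $\eta$. Let $h(S)$ be $f(P\cup(S\cap Q))$ minus its minimum over $S$. Then $h$ is submodular, and its marginals lie in $[-\Delta-\eta,\Delta+\eta]$. It follows that

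$$0\le h\le n(\Delta+\eta).\tag{16}$$

For $n<n_0$, this proves the theorem once $C$ is large enough. Assume $n\ge n_0$, enlarging $n_0$ if necessary.

**Phases.** Each selection of a lowest or highest set at the end of a phase errs by at most $\zeta=3nN^2\eta$. Put

$$E_0=r(\Delta+\eta)+100nD\zeta .$$

In a phase that starts with $h(S^-)>E_0$, Propositions 2 and 5 apply. Such a phase fails to find an escaping set with probability at most $e^{-2n}$. With probability at least $1-De^{-2n}\ge1-2^{-n}$, no such phase fails. Assume this event.

Suppose that $h(S^-)>E_0$ holds initially and after every phase. Then $h(S^+)\ge E_0-D\zeta\ge E_0/2$ throughout. Each phase finds a set below $h(S^-)/(1+1/n)$ or above $(1+1/n)h(S^+)$. Allowing for the two selection errors, each phase increases $\log(h(S^+)/h(S^-))$ by at least

$$\log\Big(1+\frac1n\Big)-\log\Big(1+\frac1{50n}\Big)+\log\Big(1-\frac1{50n}\Big)\ge\frac1{4n}.$$

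The ratio starts at $1$, so it exceeds $n$ after $D$ phases. This contradicts (16) together with $h(S^-)>r(\Delta+\eta)$.

Hence $h(S^-)\le E_0$ at some point. Later phases add at most $D\zeta$, so the final error is at most

$$E_0+D\zeta+n\eta=O(\Delta\log^2n)+n^{O(1)}\eta .$$

By (16), the failure event adds at most $2^{-n}n(\Delta+2\eta)$ to the expected error. The number of comparisons is $O(n^2+D(n^2+nN^3))=n^{O(1)}$. □

### A.7 Proof of Theorem 2

Draw the majority vote for every ordered pair in advance. Correct every wrong vote on a pair whose values differ by more than $\eta$. The corrected table is an $\eta$-comparator independent of the algorithm's randomness, so Theorem 1 applies to the run that uses it.

The actual run agrees with that run until it first asks a pair whose vote was corrected. Each new pair uses at least $T/(2n^C)$ fresh duels. By Hoeffding's inequality, its vote needs correction with probability at most $\exp(-T\gamma^2/(4n^C))$. A union bound over the $n^C$ comparisons, together with $f\in[0,1]$, proves the first claim.

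For the sigmoid, $\rho(x)=\tanh(bx/2)$. Take $\gamma^2=4n^C\log(n^CT)/T$. This is at most $\frac14$ once $T$ exceeds a fixed polynomial in $n$. For $\gamma\le\frac12$ we have $\tanh(3\gamma/2)\ge\gamma$, so the oracle is $(3\gamma/b,\gamma)$-reliable. Substituting these values proves the second claim. □

### A.8 Proof of Theorem 3

Write $x=|S|-n/2$, and define

$$f_\pm(S)=-|x|-\max\{0,\ \pm x-n/4\}.$$

Both functions are concave in $|S|$, and hence submodular. Both have $\Delta=3$ and minimum $-3n/4$.

Consider an allowed pair of sets, with corresponding values $x$ and $x'$. If $xx'\ge0$, both functions order the pair by $|x|$ and $|x'|$. If $xx'<0$, then $|x|,|x'|\le n/4$, and the two functions agree on both sets. So the two $0$-comparators that answer $+1$ on ties agree on all allowed pairs, and the output has the same distribution in both cases.

Every set satisfies $f_+(S)+f_-(S)\ge-5n/4$. The two expected errors therefore add up to at least $n/4$. One of them is at least $n/8=n\Delta/24$. □
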